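# A Guarded Logic of Set-Valued Principles with Decidable Finite Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that set union, intersection, subset and disjointness can be used in principles that hold at every node, and in recursive definitions, while the existence of a finite model remains decidable. Our logic extends guarded fixpoint logic with features (without path equations) and with attributes whose values are sets of objects or sets of tuples. It contains Manandhar's logic of set descriptions. Four restrictions apply to sets: a member cannot be asserted to equal a node variable, membership is not a guard, tuples are quantified from left to right, and recursion does not pass through a quantifier over members. Lifting any one of them makes finite consistency undecidable. The decision procedure is elementary for each fixed nesting depth of member quantifiers, and the general problem is non-elementary. Its completeness rests on the dual Ramsey theorem. It also decides satisfiability over finite product frames for converse PDL combined with K or S5.

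**Subject Areas:** feature logic, set-valued attributes, guarded logics, finite model reasoning

## 1 Introduction

Constraint-based grammars such as HPSG [Pollard and Sag, 1987] consist of principles which every object of a given type must obey. Several of these compare sets. With set-valued subcategorisation frames, for instance, every phrase $x$ with head daughter $y$ must satisfy

$$\mathit{subcat}(y)=\mathit{cdtrs}(x)\uplus \mathit{subcat}(x). \tag{1}$$

Manandhar [1994] gave a feature logic in which (1) can be written, and proved its consistency problem NP-complete. The variables of that logic name fixed objects, so it can check finitely many instances of (1) but cannot state the principle. His paper ends by observing that grammars will need a type system [Carpenter, 1992], a Horn-like extension [Höhfeld and Smolka, 1988], or both.

There are two obstacles to such an extension. Firstly, a set comparison imposed at every node is a role-value-map, and unrestricted role-value-maps are undecidable [Schmidt-Schauß, 1989]. Secondly, feature structures are usually taken to be finite, and set-valued principles can tell finite structures from infinite ones. The principle

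$$\forall x\,\exists y\,(f(x,y)\wedge g(y)\subsetneq g(x)) \tag{2}$$

has models, but no finite ones. Procedures that unravel a model into an infinite tree do not detect this.

We give a logic with both principles and recursion, and prove that the existence of a finite model is decidable (Theorem 6). Quantification over nodes is guarded. Quantification over members is unguarded and may alternate freely, subject to the four restrictions listed in the abstract. In particular, a principle cannot say that a set consists of exactly the values of some node variables. Theorem 7 shows that none of the four restrictions can be dropped.

The set-free case of our theorem is the decidability of finite satisfiability for guarded fixpoint logic [Bárány and Bojańczyk, 2012]. With sets, it also covers several products of modal logics over finite frames, and dynamic logic with intersection (Section 6).

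The idea of the proof is as follows. If there is no finite model, then for every finite supply of members the local configurations can be ordered so that each one requires an earlier one. Ramsey theory turns one such order, over a large enough supply, into a finite description of an order that works for every supply.

## 2 The logic of set-valued principles

The alphabet consists of *node variables* $x,y,v,\ldots$, *member variables* $z_1,z_2,\ldots$, *constants* $c$, *recursion variables* $X$ and *relation symbols* $g$. A *term* $t$ is a node variable or a constant. We write $\bar z_j$ for $z_1,\ldots,z_j$.

Each relation symbol has an *arity* $n\ge0$ and a *depth* $j\ge 0$. It assigns a set of $j$-tuples to every $n$-tuple of objects, and the atom $g(\bar t;\bar z_j)$ says that $\bar z_j\in g(\bar t)$. Symbols of depth 0 are called *ordinary*. Some binary ordinary symbols are designated as *features*.

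The formulae $\varphi^k$ of *level* $k$ are:

$$\begin{array}{rll}
\varphi^k\longrightarrow & g(\bar t;\bar z_j)\mid\neg g(\bar t;\bar z_j) & g\text{ of depth }j\le k\\
\mid & t=t'\mid t\ne t'\mid z_j\ne t & 1\le j\le k\\
\mid & \varphi^k\wedge\varphi^k\mid\varphi^k\vee\varphi^k\\
\mid & \exists\bar y\,(\alpha\wedge\varphi^k)\mid\forall\bar y\,(\alpha\to\varphi^k) & \text{node quantifiers}\\
\mid & \exists z_{k+1}\,\varphi^{k+1}\mid\forall z_{k+1}\,\varphi^{k+1} & \text{member quantifiers}\\
\mid & X(\bar t)\mid[\mu X\bar x.\varphi^k](\bar t)\mid[\nu X\bar x.\varphi^k](\bar t) & \text{recursion}
\end{array}$$

We impose three conditions.

1. The *guard* $\alpha$ is an ordinary atom or an equation $y=y$. It contains $\bar y$ and every free node variable of $\varphi^k$.
2. A feature $f$ occurs only in guards $f(t,y)$, where the quantifier binds just $y$ and $t$ is not $y$.
3. The free node variables of a fixpoint body are among $\bar x$. A subformula that begins with a member quantifier has no free recursion variables.

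A *sentence* is a formula of level 0 without free variables. Its *depth* is the nesting depth of its member quantifiers.

An interpretation has a non-empty universe $U$. It maps constants to elements of $U$, and a symbol of arity $n$ and depth $j$ to a subset of $U^n\times U^j$. Features must be partial functions. Both kinds of variable range over $U$, so members of sets are themselves nodes and are subject to the principles. The operators $\mu$ and $\nu$ denote least and greatest fixpoints, with member variables as parameters. A sentence is **finitely consistent** if it holds in an interpretation with a finite universe.

**Notation.** We omit the guard $y=y$. A formula with no literal $z_j\ne t$ is *pure*. Pure formulae can be negated by dualising, so we use $\to$ and $\leftrightarrow$ on them freely.

- $g(x)=h(y)\cup l(v)$ abbreviates $\forall\bar z_j\,(g(x;\bar z_j)\leftrightarrow h(y;\bar z_j)\vee l(v;\bar z_j))$. Intersection, difference, disjointness, $\uplus$, $\subseteq$ and $\subsetneq$ are written similarly.
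- $t\in g(\bar t)$ abbreviates $\forall z_1(z_1\ne t\vee g(\bar t;z_1))$. Negating the last atom gives $t\notin g(\bar t)$.
- If $y$ is the only free node variable of $\psi$, then $\psi(z_j)$ abbreviates $\forall y\,(z_j\ne y\vee\psi(y))$. This provides arbitrary descriptions of members, and also $z_j=c$ for a constant $c$.

The subcategorisation principle now reads

$$\forall x\,\big(\mathit{phrase}(x)\to\exists y\,(\mathit{hdtr}(x,y)\wedge \mathit{subcat}(y)=\mathit{cdtrs}(x)\uplus \mathit{subcat}(x))\big). \tag{3}$$

Semantic indices are collected from an unbounded number of descendants by

$$\forall x\,\forall z_1\,\big(\mathit{inds}(x;z_1)\leftrightarrow[\mu Xx.\ \mathit{own}(x;z_1)\vee\exists y\,(\mathit{dtr}(x,y)\wedge X(y))](x)\big). \tag{4}$$

If $\mathit{restr}(x)$ is a set of pairs of an index and a restriction on it, we can require every index to be restricted:

$$\forall x\,\forall z_1\,\big(\mathit{inds}(x;z_1)\to\exists z_2\ \mathit{restr}(x;z_1,z_2)\big). \tag{5}$$

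The logic of [Manandhar, 1994] is contained in depth 1. His decomposition rules reduce a term to constraints between variables. Read these variables as constants, his relation symbols as symbols of arity 1 and depth 1, and his atoms as distinct constants with empty attribute values. A set description then becomes $\forall z_1(g(c;z_1)\leftrightarrow\bigvee_i z_1=c_i)$, with the $c_i$ pairwise distinct in the fixed cardinality case. The abbreviations above cover the other constraints.

We shall use the standard *evaluation game* for fixpoint logic [Grädel, 2007]. A position $(\psi,\bar w,\bar u)$ consists of a subformula occurrence $\psi$ of some level $j$, values $\bar w$ for its free node variables, and values $\bar u$ for $\bar z_j$. Verifier moves at $\vee$ and $\exists$, and Falsifier at $\wedge$ and $\forall$. Moves at node quantifiers must satisfy the guard. From $X(\bar t)$ or a fixpoint formula, play passes to the body with $\bar x$ set to $\bar t$. Verifier wins at true literals and loses at false ones, and a player who cannot move loses.

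Distinct binders use distinct recursion variables. Each recursion variable receives a positive *priority*, odd for $\mu$ and even for $\nu$, with outer binders higher than inner ones. The formula $X(\bar t)$ has the priority of $X$, and all other formulae have priority 0. Verifier wins an infinite play if the highest priority seen infinitely often is even.

A sentence is true iff Verifier wins its game. She has a single positional strategy that wins from all her winning positions [Emerson and Jutla, 1991]. By condition 3, the level never decreases during a play.

## 3 Consistency checking

The procedure has four phases. The first three rewrite the input sentence, whose depth we call $k$. The fourth searches for a clash.

### Eliminating features

The following rule is applied once to every subformula of the input that matches it:

$$\textbf{(Feat)}\qquad \exists y\,(f(t,y)\wedge\varphi)\ \Longrightarrow\ \exists y\,(f(t,y)\wedge y=y)\ \wedge\ \forall y\,(f(t,y)\to\varphi).$$

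From then on, features are treated as ordinary relations that need not be functional.

### Separating members from nodes

A *carrier* of height $k$ is a finite ordered tree $T$ all of whose leaves have depth $k$. We call its vertices *points*, and write $T[j]$ for the set of points of depth $j$.

A *separated interpretation* consists of a finite non-empty set $W$, a carrier $T$, values in $W$ for the constants, and a subset of $W^n\times T[j]$ for each symbol of arity $n$ and depth $j$. A pure formula of level $j$ is evaluated at a point $s\in T[j]$. Node variables range over $W$. A member quantifier moves to a child of $s$. An atom of depth $i\le j$ refers to the ancestor of $s$ at depth $i$. Game positions now have the form $(\psi,\bar w,s)$.

For $1\le j\le k$ take a new symbol $\mathit{me}_j$ of arity 1 and depth $j$. Write $m_j(t)$ for $\mathit{me}_j(t;\bar z_j)$, to be read as "the point at depth $j$ may stand for $t$". Put

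$$A_j:=\exists y\,\Big(m_j(y)\wedge\bigwedge_c y\ne c\Big),$$

where $c$ ranges over the constants of the sentence. The translation $\varphi^*$ commutes with all constructs except the following:

$$\begin{array}{ll}
\textbf{(SepNeq)} & (z_j\ne t)^*=\neg m_j(t)\\[2pt]
\textbf{(SepExists)} & (\exists z_j\varphi)^*=\exists z_j(A_j\wedge\varphi^*)\ \vee\ \bigvee_c\forall z_j(\neg m_j(c)\vee\varphi^*)
\end{array}$$

The second phase translates the sentence and conjoins, for $1\le j\le k$,

$$\textbf{(SepAxiom)}\qquad\forall y\,\forall\bar z_{j-1}\,\exists z_j\ m_j(y).$$

The result is a pure sentence $\Phi$ of depth $k$.

### Decomposition

Let $\psi$ be a subformula occurrence of $\Phi$, with level $j$ and free node variables $\bar x$. Introduce the following symbols of arity $|\bar x|$:

- $G_\psi$ of depth 0;
- $S_\psi$ of depth $j$;
- $R_{\psi,p}$ of depth $j+1$, for each odd priority $p$.

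Write $\langle\psi\rangle(\bar t)$ for $G_\psi(\bar t)\wedge S_\psi(\bar t;\bar z_j)$.

Suppose the game can move from $\psi$ to $\chi$, giving the free node variables of $\chi$ the values of the terms $\bar t$. If $\psi$ begins with a member quantifier, let $\mathit{next}(\psi,\chi)$ be $\langle\chi\rangle(\bar t)$. Otherwise let it be the conjunction of $\langle\chi\rangle(\bar t)$ with the inclusions

$$\{z_{j+1}: R_{\chi,p}(\bar t;\bar z_{j+1})\}\subseteq\{z_{j+1}: R_{\psi,p}(\bar x;\bar z_{j+1})\}$$

for all odd priorities $p$ that are at least the priority of $\psi$. The inclusion is required to be strict when $p$ equals the priority of $\psi$.

The third phase outputs the conjunction $\Psi$ of the following constraints.

**(DRoot)** $\forall y\,(y=y\to\langle\Phi\rangle)$.

**(DLocal)** If $\psi$ does not begin with a node quantifier,
$$\forall\bar x\,\big(G_\psi(\bar x)\to\forall\bar z_j\,(S_\psi(\bar x;\bar z_j)\to\theta)\big).$$
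Here $\theta$ is $\psi$ itself if $\psi$ is a literal. For a conjunction, disjunction or member quantification, $\theta$ is $\psi$ with each immediate subformula $\chi$ replaced by $\mathit{next}(\psi,\chi)$. For $X(\bar t)$ or a fixpoint formula, $\theta$ is $\mathit{next}(\psi,\chi)$, where $\chi$ is the body.

**(DForall)** If $\psi$ is $\forall\bar y(\alpha\to\chi)$,
$$\forall\bar x\bar y\,\big(\alpha\to\forall\bar z_j\,(\langle\psi\rangle(\bar x)\to\mathit{next}(\psi,\chi))\big).$$

**(DExists)** If $\psi$ is $\exists\bar y(\alpha\wedge\chi)$,
$$\forall\bar x\,\big(G_\psi(\bar x)\to\forall\bar z_j\,(S_\psi(\bar x;\bar z_j)\to\exists\bar y\,(\alpha\wedge\mathit{next}(\psi,\chi)))\big).$$

We call the first three kinds *universal*. They have no node quantifier after their initial guard. The sentence $\Psi$ has no fixpoints, and we interpret it over carriers of height $k+1$.

### Configurations and clashes

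Let $V$ be the set of node variables and constants of $\Psi$. An *atom over $V$* is an expression $g(\bar t)$ or $t=t'$, with $g$ a symbol of $\Psi$ and terms from $V$. A *task* is a pair $e=(\psi,\bar t)$, where $\psi$ is a subformula covered by (DExists) and $\bar t$ is a tuple from $V$ matching its free node variables $\bar x$. Let $\Gamma$ be the set of all sets of atoms and tasks.

We read a labelling $a:T\to\Gamma$ as follows. An atom of depth $j$ *holds* at $s\in T[j]$ if it belongs to $a(s)$. Equations count as atoms of depth 0. For a task $e=(\psi,\bar t)$ with $\psi$ of level $j$, its *pending set* is

$$P_e(a)=\{s\in T[j]: e\in a(s)\}.$$

The labelling is a **configuration** if its equations form an equivalence on $V$ that the other atoms respect, and the resulting separated interpretation on the quotient of $V$ satisfies the universal constraints. A configuration is *fresh* if, for every task $e=(\psi,\bar t)$, the set $P_e(a)$ consists of exactly the points at which $\langle\psi\rangle(\bar t)$ holds.

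A **step** is a tuple $(a,b_0,(b_e,b'_e)_e)$ of configurations over one carrier, with $e$ ranging over all tasks, in which $b_0$ is fresh. In addition, for each task $e=(\psi,\bar t)$ with $\psi=\exists\bar y(\alpha\wedge\chi)$ and $P_e(a)\neq\emptyset$:

1. $b'_e$ has the same atoms as $a$ at every point, and $P_e(b'_e)\subsetneq P_e(a)$;
2. $b_e$ is fresh;
3. every atom built from $\bar x$ and the constants holds in $b_e$ at the same points at which its instance with $\bar t$ for $\bar x$ holds in $a$;
4. $\alpha\wedge\mathit{next}(\psi,\chi)$ holds in $b_e$ at every point of $P_e(a)\setminus P_e(b'_e)$.

Thus $b_e$ supplies a witness for some pending points, and $b'_e$ carries the others forward. Different points may need different witnesses, but the length of a step does not depend on the carrier. We write steps as $(a,b_1,\ldots,b_n)$.

A non-empty set $S$ of labellings of one carrier is **closed** if every $a\in S$ is the first component of a step all of whose components lie in $S$.

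It remains to abstract from the carrier. For a word $\omega$, let $\mathrm{red}(\omega)$ keep only the first occurrence of each letter. For a labelling $a$ over any finite alphabet, and a point $s$ whose children are $s_1,\ldots,s_m$ in order, put

$$\mathrm{pf}(a,s)=\big(a(s),\ \mathrm{red}(\mathrm{pf}(a,s_1)\cdots\mathrm{pf}(a,s_m))\big).$$

The **profile** $\mathrm{pf}(a)$ is the value at the root. A tuple of labellings of one carrier counts as a single labelling over the product alphabet. A profile can itself be viewed as a labelled carrier, and it is then its own profile.

**Lemma 1.** *Fix the height and the alphabet.*

1. *There are finitely many profiles. All of them occur on the complete $m$-ary tree once $m$ is large enough.*
2. *The profile of a tuple determines the profile of any tuple formed by selecting, permuting or repeating its components.*
3. *Whether a tuple is a step depends only on its profile.*

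*Proof:* If there are $N$ profiles of some height over the alphabet $\Sigma$, there are at most $|\Sigma|(N+1)^N$ of the next height. A profile is realised on a wide complete tree by repeating last children. This proves part 1.

For any letter-to-letter map $\gamma$ we have $\mathrm{red}(\gamma(\omega))=\mathrm{red}(\gamma(\mathrm{red}(\omega)))$. Part 2 follows by induction on the height.

Every condition in the definition of a step is evaluated from the root using Boolean connectives, quantifiers over children, and tests on the labels of the current point and its ancestors. By induction, the truth of such a condition at a point depends only on the profile there and on the labels of the ancestors. At the root this gives part 3. ∎

Given a set $O$ of profiles of pairs of $\Gamma$-labellings, write $b\prec a$ when $\mathrm{pf}(b,a)\in O$. We call $O$ a **clash** if, on every carrier of height $k+1$:

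1. $\prec$ is irreflexive;
2. $\prec$ is transitive;
3. every step $(a,b_1,\ldots,b_n)$ has $b_i\prec a$ for some $i$.

The fourth phase tries all sets $O$. It reports that the input is finitely consistent iff none of them is a clash.

## 4 Invariance, Completeness and Termination

We now prove that this procedure decides finite consistency. Besides the evaluation game, we use two published results.

**Finite model property** [Grädel, 1999]. *Every satisfiable sentence of the guarded fragment of first-order logic, with equality and constants, has a finite model.*

Write $[m]$ for $\{1,\ldots,m\}$. A surjection $q:[N]\to[m]$ is *rigid* if the first occurrences of $1,\ldots,m$ in $q(1)\cdots q(N)$ appear in increasing order. Rigid surjections are closed under composition.

**Dual Ramsey theorem** [Graham and Rothschild, 1971]. *For all $l\le m$ and $r$ there is an $N$ with the following property. For every $r$-colouring of the rigid surjections $[N]\to[l]$, there is a rigid surjection $q:[N]\to[m]$ such that all maps $q'\circ q$, for rigid surjections $q':[m]\to[l]$, have the same colour.*

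**Theorem 2 (Invariance).**

1. *The first phase preserves finite consistency and finite inconsistency.*
2. *Its output is finitely consistent iff $\Phi$ has a separated model.*
3. *$\Phi$ has a separated model iff $\Psi$ has one.*
4. *$\Psi$ has a separated model with carrier $T$ iff there is a closed set over $T$.*

*Proof of 1:* The two sides of (Feat) are equivalent when $f$ is a partial function. Conversely, take a finite model of the output. For each feature, keep just one successor of each object that has any. The formulae $\exists y(f(t,y)\wedge y=y)$ keep their truth values. Every other occurrence of $f$ guards a universal quantifier, so the sentence stays true by monotonicity. The features are now partial functions, and hence the input holds.

*Proof of 2:* Given a finite model with universe $U$, let $W=U$, and let $T$ be the tree of sequences over $U$ of length at most $k$. Put $(u_1,\ldots,u_j)\in\mathit{me}_j(w)$ iff $u_j=w$. Then (SepAxiom) holds, and every $\varphi^*$ has the same value as $\varphi$.

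Conversely, take a separated model of $\Phi$ over $W$ and $T$. Let $C\subseteq W$ be the set of values of constants, and put

$$U=C\ \cup\ \big((W\setminus C)\times T\big).$$

Let $\pi:U\to W$ be the projection, which is the identity on $C$. Each point $s$ gives a *sheet* $C\cup((W\setminus C)\times\{s\})$, which $\pi$ maps bijectively onto $W$. Call a tuple *flat* if it lies in one sheet.

Define maps $h:U^j\to T[j]$ by induction. The empty tuple goes to the root. For $\bar u\in U^{j-1}$, let $h(\bar u,u)$ be a child of $h(\bar u)$ that belongs to $\mathit{me}_j(\pi u)$. Such a child exists by (SepAxiom). If $u=(w,s)$ and $s$ is such a child, we choose $s$.

Keep the values of the constants. Let $g(\bar w;\bar u)$ hold in $U$ iff $\bar w$ is flat and $g(\pi\bar w;h(\bar u))$ holds in the separated model.

Verifier plays on $U$ by following a winning strategy in the separated model. She matches $(\psi,\bar w,\bar u)$ with $(\psi^*,\pi\bar w,h(\bar u))$ and keeps $\bar w$ flat. Boolean and fixpoint moves are copied. The remaining cases are as follows.

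- Pure literals have equal values at matched positions, because $\bar w$ is flat.
- At $z_i\ne t$, the formula $\neg m_i(t)$ holds at the matched position. Since $h(u_1,\ldots,u_i)\in\mathit{me}_i(\pi u_i)$, the value of $t$ is not $u_i$.
- At $\exists\bar y$, she lifts her witnesses to a sheet containing $\bar w$.
- At $\forall\bar y$, Falsifier's choice satisfies the guard. The values of the guard's variables are therefore flat, and their projections satisfy the guard too. These variables include all free node variables of the next subformula.
- At $\forall z_j$, she treats Falsifier's choice $u$ as the choice $h(\bar u,u)$.
- At $\exists z_j$, suppose her strategy selects the first disjunct of (SepExists) and a child $s$. Then $A_j$ holds at $s$, so $s\in\mathit{me}_j(w)$ for some $w\notin C$. She plays $u=(w,s)$, and $h(\bar u,u)=s$. Suppose instead that it selects the disjunct for $c$. She plays the value $u$ of $c$, and lets Falsifier choose $h(\bar u,u)$ in the separated game. There $m_j(c)$ holds, so her strategy proceeds to $\varphi^*$.

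Matched infinite plays unfold corresponding recursion variables, so she wins those as well.

*Proof of 3:* In a separated model of $\Psi$, Verifier can play the game for $\Phi$ so that $\langle\psi\rangle$ holds at every position reached and $\mathit{next}$ holds for every move made. She then wins all finite plays.

In an infinite play the point $s$ is eventually constant. Suppose the highest priority seen infinitely often is an odd number $p$. From some time on, the set of children of $s$ selected by $R_{\psi,p}$ at the current position never grows, and it shrinks infinitely often. This is impossible in a finite carrier. So $\Phi$ holds, and the last level of the carrier can be discarded.

Conversely, take a separated model of $\Phi$. Let $N$ be the number of game positions, and fix a positional strategy that wins from all of Verifier's winning positions. For a winning position $\xi$ and an odd $p$, consider the finite partial plays from $\xi$ that follow the strategy and move only from positions of priority at most $p$. Let $r_p(\xi)$ be the largest number of moves from positions of priority $p$ in such a play.

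We have $r_p(\xi)\le N$, since otherwise the strategy would allow a cycle whose highest priority is $p$. Along a move allowed by the strategy from a position of priority at most $p$, the number $r_p$ does not increase. It decreases if that priority is $p$.

Give each leaf of the carrier one child, and then replace every child by $N$ copies, recursively. Interpret the old symbols at a copy as at its original. Make every $G_\psi$ total. Let $S_\psi(\bar w)$ contain the copies of those $s$ for which $(\psi,\bar w,s)$ is winning. Let $R_{\psi,p}(\bar w)$ consist of the first $r_p(\psi,\bar w,s)$ children of each such copy. Every move allowed by the strategy from a winning position now satisfies $\mathit{next}$, so all constraints of $\Psi$ hold.

*Proof of 4:* Take a separated model. Every assignment of elements of $W$ to the variables in $V$ determines which atoms hold at which points. Let $S$ consist of all configurations obtained in this way, where the pending set of a task $(\psi,\bar t)$ may be any set of points at which $\langle\psi\rangle(\bar t)$ holds.

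Given $a\in S$ and a task $e$ with $P_e(a)\ne\emptyset$, choose $s\in P_e(a)$. Remove $s$ from that pending set to obtain $b'_e$. By (DExists), the model has witnesses for $s$. Let $b_e$ be the fresh configuration of an assignment that sends $\bar x$ to the values of $\bar t$ and $\bar y$ to these witnesses. Fill the other components with any fresh member of $S$. This gives a step, so $S$ is closed.

Conversely, let $S$ be closed. It contains a fresh configuration. Induction on $|P_e(a)|$, using $b'_e$, gives the following property:

> For every $a\in S$, task $e=(\psi,\bar t)$ and point $s\in P_e(a)$, some fresh $b\in S$ agrees with $a$ as in condition 3 of a step and satisfies $\alpha\wedge\mathit{next}(\psi,\chi)$ at $s$.

We build an interpretation as a union of *blocks*, each a copy of a fresh member of $S$. Begin with one block. For every block, task and pending point, attach a copy of the configuration $b$ just described. Identify its elements $\bar x$ and its constants with the elements $\bar t$ and the constants of the old block, and make its other elements new. Repeat this for all new blocks.

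By condition 3, the identified parts are isomorphic. Hence each block remains an induced substructure, and the node arguments of every true atom lie in one block. The universal constraints hold because they are guarded and hold in each block. The constraints (DExists) hold because every block is fresh and has received its witnesses.

The set of nodes so constructed may be infinite, but $T$ is finite. Replace each symbol $g$ of depth $j$ by ordinary symbols $g_s$ for $s\in T[j]$. Expand the member quantifiers of $\Psi$ into finite conjunctions and disjunctions. The result is a guarded first-order sentence, which we have just shown to be satisfiable. It therefore has a finite model, and that is a separated model of $\Psi$ with carrier $T$. ∎

For completeness we need a Ramsey theorem for carriers. Call a map $\lambda:T'\to T$ between carriers *faithful* if $\mathrm{pf}(a\circ\lambda)=\mathrm{pf}(a)$ for every labelling $a$ of $T$, over any finite alphabet.

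**Lemma 3.** *Let $B$ be the complete $m$-ary tree of height $d$, let $\Sigma$ be a finite alphabet, and let $r\ge1$. There is a carrier $T$ of height $d$ with the following property. For every $r$-colouring $\kappa$ of the $\Sigma$-labellings of $T$, there is a faithful $\lambda:T\to B$ such that $\kappa(a\circ\lambda)$ depends only on $\mathrm{pf}(a)$.*

*Proof:* We first restate the dual Ramsey theorem for words.

> (W) For every finite alphabet $\Pi$ and all $m,r$, there is an $N$ such that every $r$-colouring of $\Pi^N$ admits a rigid surjection $q:[N]\to[m]$ for which the colour of $\omega\circ q$, for $\omega\in\Pi^m$, depends only on $\mathrm{red}(\omega)$.

The words with a given reduct $\rho$ are exactly the words $\rho\circ q'$ with $q'$ a rigid surjection. So the theorem handles one $\rho$. Apply it in succession to the finitely many repetition-free $\rho$ of length at most $m$, and compose the surjections obtained. This proves (W).

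We now use induction on $d$, for all $r$ at once. The case $d=0$ is trivial. For $d>0$, let $B'$ be the complete $m$-ary tree of height $d-1$, and let $\Pi$ be the set of profiles of its $\Sigma$-labellings. The induction hypothesis has a product form.

> (P) For all $N$ and $r$ there are carriers $T_1,\ldots,T_N$ such that every $r$-colouring of the tuples of their labellings admits faithful maps $\lambda_i:T_i\to B'$ for which the colour of $(a_1\circ\lambda_1,\ldots,a_N\circ\lambda_N)$ depends only on $\mathrm{pf}(a_1),\ldots,\mathrm{pf}(a_N)$.

For $N=1$ this is the hypothesis. For $N>1$, choose $T_1,\ldots,T_{N-1}$ for $r^{|\Pi|}$ colours. Let $L$ be the number of tuples of their labellings, and choose $T_N$ for $r^L$ colours. Given a colouring, colour each labelling of $T_N$ by the function it induces on those $L$ tuples. This yields $\lambda_N$, after which the last coordinate matters only through its profile. Colour each tuple of the other coordinates by the function it induces on $\Pi$. This yields the other $\lambda_i$ and proves (P).

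Put $r'=r^{|\Sigma|}$. Take $N$ from (W) for $\Pi,m,r'$, and take $T_1,\ldots,T_N$ from (P) for $N,r'$. Let $T$ consist of a root with these subtrees.

Given $\kappa$, colour each tuple of labellings of the subtrees by the function that sends a root label to the resulting value of $\kappa$. By (P) we obtain maps $\lambda_i$ and an induced $r'$-colouring of $\Pi^N$. By (W) we obtain $q$. Let $\lambda$ send root to root, and send $T_i$ into the $q(i)$-th subtree of $B$ by $\lambda_i$.

Suppose the subtrees of a labelling $a$ of $B$ have the word of profiles $\omega$. Then those of $a\circ\lambda$ have the word $\omega\circ q$. Rigidity gives $\mathrm{red}(\omega\circ q)=\mathrm{red}(\omega)$, so $\lambda$ is faithful. For a $\Sigma$-labelling, $\kappa(a\circ\lambda)$ depends only on the root label and on $\mathrm{red}(\omega)$, which together are $\mathrm{pf}(a)$. ∎

**Theorem 4 (Completeness).** *Some carrier of height $k+1$ has a closed set iff there is no clash.*

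*Proof:* Suppose there are both a clash and a closed set $S$. Since $S$ is finite, it has a $\prec$-minimal element. That element begins a step within $S$, contradicting the third clash condition.

Now suppose that no carrier has a closed set. By Lemma 1, choose a complete tree $B$ that realises every profile of a tuple of at most $\max(3,n+1)$ labellings. Take $T$ from Lemma 3 for $B$, the alphabet $\Gamma^2$ and two colours.

We list all $\Gamma$-labellings of $T$. While some remain unlisted, they form a set that is not closed. So one of them begins no step within that set, and we list it next. In the finished list, every step $(a,b_1,\ldots,b_n)$ has some $b_i$ strictly before $a$.

Colour a pair $(b,a)$ according to whether $b$ comes strictly before $a$, and let $\lambda:T\to B$ be the map given by Lemma 3. Put

$$O=\{\mathrm{pf}(b,a): a,b\text{ label }B,\text{ and }b\circ\lambda\text{ comes strictly before }a\circ\lambda\}.$$

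By the choice of $\lambda$, labellings of $B$ satisfy $b\prec a$ exactly when $b\circ\lambda$ comes strictly before $a\circ\lambda$. Hence $\prec$ is irreflexive and transitive on $B$. Since $\lambda$ is faithful, composing a step over $B$ with $\lambda$ gives a step over $T$. So the third clash condition also holds on $B$.

By Lemma 1, whether a tuple violates a clash condition depends only on its profile. Every relevant profile occurs on $B$. There is therefore no violation on any carrier, and $O$ is a clash. ∎

**Theorem 5 (Termination).** *On a sentence of length $\ell$ and depth $k$, the procedure halts in time bounded by a tower of $k+O(1)$ exponentials in $\ell$.*

*Proof:* The first three phases produce a sentence of size exponential in a polynomial of $\ell$, with polynomially many node variables and constants. There are exponentially many atoms and tasks, so $|\Gamma|^{n+1}$ is doubly exponential. By the count in Lemma 1, each of the $k+1$ levels adds one exponential to the number of profiles. Enumerating the sets $O$ adds another. By the same lemma, the clash conditions need only be tested on tuples that are themselves profiles. ∎

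Theorems 2, 4 and 5 together give our main result.

**Theorem 6 (Decidability).** *Finite consistency is decidable for the sentences defined in Section 2. For each fixed depth it is decidable in elementary time.*

## 5 Undecidability of the relaxed logics

In this section we show that the four restrictions on sets are all needed.

**Theorem 7 (Undecidability).** *Finite consistency becomes undecidable if any one of the following is allowed:*

1. *the literal $z_1=x$, for a node variable $x$;*
2. *a membership $y\in g(x)$ as a guard;*
3. *atoms $g(x;z_2)$, where $g$ has depth 1;*
4. *free recursion variables below a member quantifier.*

*Proof:* Let $d$ have arity 1 and depth 1. For each extension we give a sentence $\Theta$ with two properties:

- In every finite model of $\Theta$, any two values of $d$ are equal or disjoint.
- Every finite universe carries a model of $\Theta$ in which $d(w)=\{w\}$ for all $w$.

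For the first three extensions take, respectively,

$$\forall x\,\forall z_1\,(d(x;z_1)\to z_1=x),$$
$$\forall xy\,(y\in d(x)\to d(y)=d(x)),$$
$$\forall x\,\forall z_1\forall z_2\,\big(d(x;z_1)\to(d(x;z_2)\leftrightarrow e(;z_1,z_2))\big).$$

In each case a member of $d(x)$ determines $d(x)$, which gives the first property. The second property is immediate, with $e$ the identity in the third case.

For the fourth extension take another symbol $l$. Draw a *weak* edge from $x$ to $y$ if $d(x)$ meets $d(y)$. Draw a *strict* edge from $x$ to $y$ if $l(x)$ meets $d(y)$, or if $d(x)\not\subseteq d(y)\cup l(y)$. Let $\Theta$ be

$$\forall x\,[\mu Xx.[\nu Yx.\,\forall z_1\,\theta](x)](x),$$

where $\theta$ is the conjunction of

$$\begin{array}{l}
d(x;z_1)\to\forall y\,(d(y;z_1)\to Y(y)),\\
l(x;z_1)\to\forall y\,(d(y;z_1)\to X(y)),\\
d(x;z_1)\to\forall y\,(d(y;z_1)\vee l(y;z_1)\vee X(y)).
\end{array}$$

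This says that no path has infinitely many strict edges. If $d(x)$ and $d(y)$ meet and differ, there are weak edges between $x$ and $y$ in both directions and a strict edge in at least one, which $\Theta$ forbids. For the second property, order the universe and let $l(w)$ be the set of elements below $w$. Weak edges are then loops, and strict edges descend.

We now reduce from the halting problem for two-counter machines started with empty counters [Minsky, 1967]. Use a unary ordinary symbol for each state, a ternary ordinary symbol $H$, and set-valued symbols $n_1,n_2,\mathit{clock}$. Assert $\Theta$, and assert that a constant $c$ is in the initial state with $n_1(c)=n_2(c)=\emptyset$. For each non-halting state $Q$ assert

$$\forall x\,\big(Q(x)\to\exists yv\,(H(x,y,v)\wedge\mathit{clock}(y)\subsetneq\mathit{clock}(x)\wedge\delta_Q)\big).$$

Here $\delta_Q$ is the disjunction of the transitions out of $Q$. Each transition specifies the state of $y$ and copies any unchanged counter. Its operation on counter $i$ is expressed as follows:

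- increment: $d(v)\ne\emptyset\wedge n_i(y)=n_i(x)\uplus d(v)$;
- decrement: $d(v)\ne\emptyset\wedge n_i(x)=n_i(y)\uplus d(v)$;
- zero test: $n_i(x)=\emptyset$.

Follow witnesses from $c$ in a finite model. By the first property of $\Theta$, each $n_i$ is always a disjoint union of non-empty values of $d$, and the number of these values behaves as counter $i$. The clock cannot shrink forever, so the machine halts.

Conversely, a halting run of $N$ steps gives a model on $\{0,\ldots,N\}$. Let object $w$ represent time $w$, let $H$ be total, and put $d(w)=\{w\}$ and $\mathit{clock}(w)=\{w,\ldots,N\}$. Represent a counter value $m$ by $\{0,\ldots,m-1\}$. ∎

The first case shows that a single set description, imposed at every node, already destroys decidability in the presence of the other constructs.

## 6 Translation of product logics and dynamic logic

The product of two Kripke frames has pairs of worlds as its worlds. *Horizontal* modalities change the first coordinate, and *vertical* modalities change the second. We consider formulae in negation normal form with any number of horizontal modalities, their converses, the horizontal universal modality, fixpoint operators, and one vertical pair $\Diamond,\Box$. We require that no free recursion variable occurs below a vertical modality. This includes converse PDL and CTL as the horizontal logic.

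**Theorem 8 (Finite products).** *It is decidable whether such a formula is satisfiable in a product of two finite frames. This holds both when the vertical relation is arbitrary (K) and when it must be an equivalence (S5).*

*Proof:* A pure sentence without constants or features is finitely consistent iff it has a separated model. One direction uses the tree of sequences, as in Theorem 2. For the other, make every $\mathit{me}_j$ total and apply part 2 of that theorem. It therefore suffices to consider separated models.

For K, translate a subformula lying below $j$ vertical modalities into a formula of level $j$. A letter $p$ becomes $p_j(x;\bar z_j)$. Horizontal modalities become guarded quantifiers, and fixpoints become unary fixpoints. The latter is correct because our restriction makes each fixpoint a separate computation in every horizontal row. If $\varphi'$ translates $\varphi$, then $\Diamond\varphi$ becomes

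$$\exists z_{j+1}\,(e_{j+1}(;\bar z_{j+1})\wedge\varphi'),$$

and $\Box\varphi$ is dual. Finally, quantify $x$ existentially.

A separated model gives a product model whose vertical worlds are the points of the carrier. Each point of depth $j$ is related to those of its children that satisfy $e_{j+1}$. Conversely, suppose the formula holds at $(w_0,v_0)$ in a finite product. Take the sequences $(v_1,\ldots,v_j)$ of vertical worlds as points. At such a point, let $e_j$ say that $v_{j-1}$ is related to $v_j$, and let $p_j(w)$ say that $p$ holds at $(w,v_j)$. In both directions, induction shows that each subformula agrees with its translation.

For S5 we may assume that the vertical frame is a single class, which we take as the leaves of a carrier of height 1. Translate at level 1. Replace each subformula $\Diamond\varphi$ or $\Box\varphi$ by a new ordinary atom $Q(x)$, and add $\forall x(Q(x)\to\exists z_1\varphi')$ or $\forall x(Q(x)\to\forall z_1\varphi')$, respectively. Prefix the translated input with $\exists x\,\exists z_1$. ∎

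Satisfiability for K × K is non-elementary [Göller, Jung and Lohrey, 2015], and every satisfiable K × K formula is satisfiable in a finite product [Gabbay et al., 2003]. Our translation takes polynomial time, so we obtain the following.

**Corollary 9.** *When the depth is unbounded, finite consistency has no elementary decision procedure.*

As a further illustration, sets of tuples can express intersection of programs in PDL with intersection and converse (ICPDL).

**Corollary 10.** *Finite satisfiability of ICPDL is decidable.*

*Proof:* Work in negation normal form. Close the set of subformulae of the input under negation. Give each formula $\varphi$ in this set a unary ordinary symbol $Q_\varphi$, and each subprogram $\pi$ a binary ordinary symbol $P_\pi$. We write sentences which force these symbols to be contained in the relations they name.

For literals, Boolean connectives, diamonds, atomic programs and their converses, tests, union and intersection, we assert that the symbol implies its one-step definition. These implications are guarded. Composition and iteration use an unconstrained ternary guard $H$:

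$$P_{\pi;\rho}(x,y)\to\exists v\,(H(x,v,y)\wedge P_\pi(x,v)\wedge P_\rho(v,y)),$$
$$P_{\pi^*}(x,y)\to[\mu Xxy.\ x=y\vee\exists v\,(H(x,v,y)\wedge P_\pi(x,v)\wedge X(v,y))](x,y).$$

For symbols $g,h$ of arity 1 and equal depth $j$, we next define a sentence $I(\pi,g,h)$. It forces $g(x)\subseteq h(y)$ whenever $\pi$ relates $x$ to $y$. The symbols $l,l_1,l_2$ below are new at each use.

- For an atomic program or its converse, the requirement is already guarded.
- For $\varphi?$, take $\forall x\,(Q_{\neg\varphi}(x)\vee g(x)\subseteq h(x))$.
- For $\pi\cup\rho$, take $I(\pi,g,h)\wedge I(\rho,g,h)$.
- For $\pi;\rho$, take $I(\pi,g,l)\wedge I(\rho,l,h)$.
- For $\pi^*$, take $I(\pi,l,l)\wedge\forall x\,(g(x)\subseteq l(x)\subseteq h(x))$.
- For $\pi\cap\rho$, let $l,l_1,l_2$ have depth $j+1$. Take $I(\pi,l,l_1)\wedge I(\rho,l,l_2)$ together with
$$\forall x\,\forall\bar z_{j+1}\,\big(\neg g(x;\bar z_j)\vee z_{j+1}\ne x\vee l(x;\bar z_{j+1})\big),$$
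$$\forall y\,\forall\bar z_{j+1}\,\big(l_1(y;\bar z_{j+1})\wedge l_2(y;\bar z_{j+1})\to h(y;\bar z_j)\big).$$

For each box assert $I(\pi,Q_{[\pi]\varphi},Q_\varphi)$. Finally, assert that the symbol of the input formula is non-empty.

A simultaneous induction on formulae and programs shows that these sentences force the stated containments. Conversely, in a finite model of the input, give $Q_\varphi$ and $P_\pi$ their intended values, make $H$ total, and give each auxiliary set the least value required of it. For intersection this means $l(x)=g(x)\times\{x\}$. A tuple in $l_1(y)\cap l_2(y)$ then comes from a single $x$ related to $y$ by both programs, so the last sentence holds. Theorem 6 now applies. ∎

## 7 Related Work

Guarded fixpoint logic is due to Grädel and Walukiewicz [1999]. Bárány and Bojańczyk [2012] decided its finite satisfiability, with a better time bound than ours for that case. Benedikt, Bourhis and Vanden Boom [2016] allow unguarded parameters in fixpoints and decide satisfiability over arbitrary structures. Our member variables resemble their parameters. They can, however, also index relations that occur both positively and negatively, which equations such as (1) require. The left-to-right discipline on member variables is that of the ordered fragment [Herzig, 1990].

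Separated interpretations are closely related to products of modal logics and to monodic first-order modal logic. The products of converse PDL with K and S5 are decidable over arbitrary frames [Gabbay et al., 2003]. Finite domains were treated for linear time by Hodkinson, Wolter and Zakharyaschev [2000]. We know of no earlier procedure for the finite frames of Theorem 8. The use of singletons to simulate counters, which underlies Theorem 7, is familiar in this area [Degtyarev, Fisher and Lisitsa, 2002]. Göller, Lohrey and Lutz [2009] treat ICPDL over arbitrary structures, and Bednarczyk and Swoboda [2026] study the finite case for PDL with loops.

The closest antecedent of Theorem 4 is the population control theorem of Bertrand et al. [2019]. They decide whether some finite number of tokens suffices to win a game, by analysing flows between sets of occupied states. This is essentially our question for carriers of height 1. Our argument is different and applies to carriers of every height. Height 2 is already needed for our treatment of recursively defined sets such as (4).

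Making a function canonical by Ramsey theory, and then searching the finitely many canonical behaviours, is the method of Bodirsky, Pinsker and Tsankov [2013] and of Klin et al. [2015]. Canonical linear orders on words were studied by Nešetřil et al. [1985]. The sets $R_{\psi,p}$ encode a variant of the progress measures of Jurdziński [2000].

## 8 Summary and Conclusions

We have shown that set operations can be combined with guarded principles and guarded recursion without losing decidability over finite structures. This supplies, under the restrictions of Section 2, the two extensions that Manandhar identified as necessary for grammars. A sentence has no finite model exactly when it has a clash, that is, one finitely described order that refutes it for every size of the sets. Each of the four restrictions on sets is necessary.

The logic does not cover all of HPSG. Principles cannot contain path equations or exact set descriptions over node variables. The procedure is also far from practical, and the exact complexity at each fixed depth remains open. Depth 1, which already contains (3) and (4), is the natural place to look for better algorithms.
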